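\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Lik}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title{How many live points does nested sampling need?\\
The exact worst-case exponent for step samplers with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested sampling uses $K$ live points to estimate the prior volumes enclosed by
likelihood contours, and from these the marginal likelihood. In high
dimensions, each new point comes from a short Markov chain started at another
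live point. It has been suggested that more live points can make up for a
shorter chain. We determine the worst-case price of this exchange. We consider
plateau-free likelihoods in any dimension, and chains that preserve the
restricted prior, depend only on the likelihood threshold, have bounded
variation in it, and leave a correlation of at most $\rho$ between start and
end point. Then $K=T^{\kappa(\rho)+o(1)}$ live points suffice to estimate all
volumes down to $e^{-T}$ with small relative error, and no smaller exponent
works for all such chains. The exponent is explicit. It equals one exactly when
$\rho\le1/2$, and diverges at $\rho=0.7617\ldots$ for reversible chains and at
$\rho=e^{-1/2}$ for general chains. Beyond these values, some chains need
exponentially many live points. The upper bound is non-asymptotic and holds for
the original algorithm, with its random thresholds. It follows that accuracy is
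not determined by the product of the number of live points and the number of
steps.
\end{abstract}

\noindent\textbf{Keywords:} Nested sampling, Markov chain Monte Carlo, spectral
gap, branching random walks

\section{Introduction}

Nested sampling \citep{Skilling} is a standard tool for Bayesian model
comparison in physics and astronomy. It writes the marginal likelihood of a
likelihood $\Lik$ under a prior $\pi$ as
\[
Z=\int\Lik\,d\pi=\int_0^\infty X(\ell)\,d\ell,\qquad X(\ell)=\pi(\Lik>\ell),
\]
and estimates the volumes $X(\ell)$ by repeatedly replacing the worst of $K$
live points. A run has to reach a volume $e^{-T}$, where the depth $T$ is
typically comparable to the information gain $H$ from prior to posterior. With
exact likelihood-restricted prior sampling (LRPS), the error in $\log X$ is of
order $\sqrt{T/K}$ \citep{Skilling,CR,GHM}. Hence order $T$ live points are
enough, where sampling from the prior would take order $e^T$ points.

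Exact LRPS is rarely available. \citet{B26} asks how LRPS errors accumulate
through a run with finite resources, and treats two kinds of sampler
heuristically. For the region-based sampler MLFriends, he estimates the prior
mass that is missed. For step samplers, which run $M$ Markov chain steps from a
random live point, he develops the argument behind snowballing nested sampling
\citep{B23}: when $K$ is larger the contours move more slowly, so that the
quality of a run should depend on $K\times M$. If this were so, short chains
could always be repaired by a proportional increase of $K$. This paper finds
the true rate of exchange in the worst case.

The closest rigorous results concern sequential Monte Carlo. \citet{Salomone}
give an unbiased and consistent reformulation of nested sampling, and \citet{CG}
prove a central limit theorem for adaptive splitting with a fixed fraction of
survivors. In both, the depth is fixed while the population grows.
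Non-asymptotic bounds for a prescribed sequence of targets are given by
\citet{EM}, \citet{Schweizer}, \citet{MMS} and \citet{LCV}. These state
sufficient amounts of mixing, and we take from the first two the idea of
controlling errors through $L^p$ stability. \citet{TP} characterise when a
step sampler leaves the live points exactly independent. Our question is how
much dependence can be tolerated, and at what cost.

We assume that the likelihood has no plateaus, and that the sampler preserves
the restricted prior, depends only on the threshold, and has bounded variation
in it. Let $\rho$ bound the correlation between the values of any function at
the two ends of a chain. We find an explicit $\kappa(\rho)$ such that
$T^{\kappa(\rho)+o(1)}$ live points keep the error in $\log X$ small up to
depth $T$ (Theorem~\ref{thm:upper}). For every likelihood, no smaller exponent
works for all samplers with that $\rho$ (Theorem~\ref{thm:lower}). For
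reversible samplers the answer is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\rho$&$\le0.5$&$0.6$&$0.7$&$0.75$&$>0.7617\ldots$\\\hline
$\kappa(\rho)$&$1$&$\approx1.6$&$\approx4.3$&$\approx23$&$K$ exponential in $T$
\end{tabular}
\end{center}

The three regimes correspond to the fully pushed, semi-pushed and pulled fronts
of population models \citep{BD,BHK,Tourniaire}. A point that lands far ahead of
the threshold founds a large family, and the tail of the family size decides
the error. That theory treats particular one-dimensional models. Here one
spectral quantity controls the tail on an arbitrary parameter space. We must
also handle a feedback that prescribed schedules avoid: the number of chains
run per unit of depth depends on the errors of the live points themselves.

Section~\ref{sec:prelim} sets out the assumptions, the algorithm and the
exponent. Section~\ref{sec:upper} proves the error bound, and
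Section~\ref{sec:lower} the matching lower bounds. We then return to the
$K\times M$ rule, and discuss limitations in Section~\ref{sec:disc}.
Appendix~\ref{app} verifies the variation assumption for common samplers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}

The parameter space is a standard Borel space. The likelihood is measurable and
has no plateaus, meaning that $\pi(\Lik=\ell)=0$ for all $\ell$. The
\emph{depth} $u(x)=-\log X(\Lik(x))$ then has the standard exponential law
under $\pi$. After a null set is discarded, $u$ orders points in the same way
as $\Lik$, so we label thresholds by depth. Put
\[
A_t=\{u>t\},\qquad \pi(A_t)=e^{-t},\qquad \pi_t=\pi(\,\cdot\mid A_t).
\]
A \emph{sampler} is a jointly measurable family of Markov kernels $Q_t$ on
$A_t$ with $\pi_tQ_t=\pi_t$. The kernel $Q_t$ describes a whole chain, so
$Q_t=P_t^M$ for $M$ steps of a kernel $P_t$. We set $Q_t(x,\cdot)=0$ for
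$x\notin A_t$.

\begin{assumption}[Spectral gap]\label{a:gap}
There is $\rho\in(0,1)$ such that $\pi_t(f\,Q_tf)\le\rho\,\pi_t(f^2)$ for all
$t\ge0$ and all $f\in L^2(\pi_t)$ with $\pi_t(f)=0$.
\end{assumption}

\begin{assumption}[Bounded variation in the threshold]\label{a:bv}
For each integer $k\ge0$ there is a nonnegative kernel $\bar Q_k$ on $A_k$ such
that
\[
Q_k+\sum_{i=1}^n|Q_{s_i}-Q_{s_{i-1}}|\le\bar Q_k
\qquad\text{whenever }k=s_0<\dots<s_n\le k+1 .
\]
For each $q\in(1,2]$, the operator norms of $\bar Q_k$ on $L^{p}(\pi_k)$,
$q\le p\le2$, are bounded uniformly in $k$ by some $B_q<\infty$.
\end{assumption}

Assumption~\ref{a:bv} holds, with no smoothness of the likelihood, for
Metropolis steps with a fixed proposal and for exact hit-and-run or coordinate
slice steps (Appendix~\ref{app}).

\subsection{The algorithm}

Draw $K\ge2$ independent points from $\pi$ and set $\hat X=1$. In each
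iteration, let $t$ be the smallest depth of a live point. Remove the $n$ live
points at depth $t$, and multiply $\hat X$ by $1-n/K$. Replace each of them
independently, by choosing a survivor $x$ uniformly and drawing from
$Q_t(x,\cdot)$. Without ties, $n=1$. Rejected moves can create ties, which we
thus treat as in \citet{FHS}. If no point survives, or the iterations
accumulate, $\hat X$ is zero from then on.

Let $\hat X_t$ be the estimate after all iterations with threshold at most $t$.
We study
\[
\Err_T=\sup_{0\le t\le T}|\log\hat X_t+t| .
\]

\subsection{The exponent}

For $\theta>0$ define
\begin{equation}\label{eq:lambda}
\lambda(\theta)=
\begin{cases}
\dfrac{\cosh((2\theta-1)b)}{\cosh b},\quad \cosh b=1/\rho,
 &\text{for the class of reversible samplers},\\[2ex]
\rho^{\,2-2\theta}&\text{for the class of all samplers}.
\end{cases}
\end{equation}
Both functions are strictly convex, with $\lambda(1/2)=\rho$ and $\lambda(1)=1$.
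The slope $\lambda'(1)$ equals $2b\tanh b$ and $-2\log\rho$, respectively. It
exceeds one exactly when $\rho<\rho_c$, where
\[
\rho_c=0.7617\ldots\ \text{(reversible)},\qquad
\rho_c=e^{-1/2}\ \text{(all samplers)}.
\]
For $\rho<\rho_c$ put
\begin{equation}\label{eq:kappa}
\theta_*=\inf\{\theta\in[\tfrac12,1):\lambda(\theta)<\theta\},\qquad
\alpha_*=\frac1{\theta_*},\qquad \kappa(\rho)=\frac1{\alpha_*-1}.
\end{equation}
By convexity, $\lambda(\theta)<\theta$ on $(\theta_*,1)$. Moreover
$\kappa(\rho)=1$ if and only if $\rho\le1/2$, and $\kappa(\rho)\to\infty$ as
$\rho\uparrow\rho_c$.

\section{Sampling correctly with short chains}\label{sec:upper}

Throughout this section Assumptions~\ref{a:gap} and~\ref{a:bv} hold, with
$\rho<\rho_c$. Constants $C,c>0$ may change from line to line. They depend only
on $\rho$ and on the exponents we choose.

\subsection{The influence of one point}

The first lemma is an $L^\alpha$ form of the inequalities between entropy and
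spectral radius for random walks on groups, due to \citet{Avez} and, in sharp
form, to \citet{GMM}. The symmetrisation follows the latter.

\begin{lemma}\label{lem:form}
Let $1<\alpha<2$ and $\theta=1/\alpha$. For $f\ge0$, with norms taken under
$\pi_t$,
\[
\pi_t(f^{\alpha-1}Q_tf)\le\lambda(\theta)\|f\|_\alpha^\alpha
+C\|f\|_1\|f\|_\alpha^{\alpha-1}.
\]
\end{lemma}

\begin{proof}
Let $(x,y)$ have law $\pi_t(dx)Q_t(x,dy)$, and put $F=f(x)^\alpha$,
$G=f(y)^\alpha$. The left side is $\E F^{1-\theta}G^\theta$, and $\E F=\E G$.
Assumption~\ref{a:gap}, applied to the centred $f^{\alpha/2}$, gives
\[
\E\sqrt{FG}\le\rho\,\E F+\pi_t(f^{\alpha/2})^2
\le\rho\,\E F+\|f\|_1\|f\|_\alpha^{\alpha-1}.
\]
It is therefore enough to find $a,a'\ge0$ with $a+\rho a'=\lambda(\theta)$ and
$\E F^{1-\theta}G^\theta\le a\,\E F+a'\,\E\sqrt{FG}$.

In general, bound the concave function $w^{2-2\theta}$ by its tangent $a+a'w$
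at $w=\rho$. Put $w=\sqrt{F/G}$ and multiply by $G$.

In the reversible case $(F,G)$ is exchangeable. Put $\beta=2\theta-1\in(0,1)$
and $S=\frac12\log(F/G)$. Then
\[
\tfrac12(F^{1-\theta}G^\theta+F^\theta G^{1-\theta})=\sqrt{FG}\cosh\beta S,
\qquad\tfrac12(F+G)=\sqrt{FG}\cosh S .
\]
The function $\cosh\beta S$ is concave in $\cosh S$, because its slope
$\beta\sinh(\beta S)/\sinh S\in(0,1)$ decreases in $S>0$. Its tangent at $S=b$
gives $\cosh\beta S\le a\cosh S+a'$, with $a+\rho a'=\lambda(\theta)$. Taking
$S=0$ shows that $a'\ge1-a\ge0$. In both cases the event $FG=0$ contributes
nothing to the left side.
\end{proof}

Let $f$ vanish off $A_t$. The \emph{backward solution} with terminal value $f$
at $t$ is defined by
\begin{equation}\label{eq:back}
h_v=f+\int_v^tQ_wh_w\,dw,\qquad0\le v\le t .
\end{equation}
It is the sum of the series obtained by iterating \eqref{eq:back}. The function
$h_v$ vanishes off $A_v$, and invariance gives $\pi_v(h_v)=\pi_t(f)$. If every
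point had children at unit rate, $h_v(x)$ would be the expected sum of $f$ over
the family founded by $x$ at depth $v$.

\begin{lemma}\label{lem:stable}
For $1<\alpha<\alpha_*$ we have
$\|h_v\|_{L^\alpha(\pi_v)}\le C\|f\|_{L^\alpha(\pi_t)}$. If $\pi_t(f)=0$, then
$\|h_v\|_{L^\alpha(\pi_v)}\le Ce^{-c(t-v)}\|f\|_{L^\alpha(\pi_t)}$.
\end{lemma}

\begin{proof}
Norms of $h_v$ are taken under $\pi_v$. For $f\ge0$, differentiating
$\|h_v\|_\alpha^\alpha=e^v\pi(h_v^\alpha)$ gives
\[
-\frac d{dv}\|h_v\|_\alpha^\alpha
=-\|h_v\|_\alpha^\alpha+\alpha\,\pi_v(h_v^{\alpha-1}Q_vh_v).
\]
By Lemma~\ref{lem:form},
$-\frac d{dv}\|h_v\|_\alpha\le-c_0\|h_v\|_\alpha+C\|f\|_1$, where
$c_0=1/\alpha-\lambda(1/\alpha)>0$. Hence
\begin{equation}\label{eq:LY}
\|h_v\|_\alpha\le e^{-c_0(t-v)}\|f\|_\alpha+C_0\|f\|_1 .
\end{equation}
Comparison with $|f|$ extends this to signed $f$ and proves the first claim.

Now let $\pi_t(f)=0$ and $t\ge1$. Let $w_1<\dots<w_n$ be a Poisson process of
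rate two on $[t-1,t]$, and put
\[
\Pi=e\,\frac{I+Q_{w_1}}2\cdots\frac{I+Q_{w_n}}2 .
\]
Poisson thinning shows that $h_{t-1}=\E\,\Pi f$. The map $\Pi$ is a contraction
from $L^1(\pi_t)$ to $L^1(\pi_{t-1})$. By Assumption~\ref{a:gap}, its norm
between the corresponding $L^2$ spaces of centred functions is at most
$e^{1/2}((1+\rho)/2)^{n/2}$.

Truncating $f$ at height $a\|f\|_\alpha$ and centring both parts gives
$f=f_1+f_2$, with $\|f_1\|_2\le a\|f\|_\alpha$ and
$\|f_2\|_1\le2a^{1-\alpha}\|f\|_\alpha$. So for every $\epsilon>0$ there is
$n_0$ such that $\|\Pi f\|_1\le\epsilon\|f\|_\alpha$ when $n\ge n_0$. With
$p_0=\Pr(n\ge n_0)>0$,
\[
\|h_{t-1}\|_1\le(1-p_0)\|f\|_1+p_0\epsilon\|f\|_\alpha .
\]
Together with \eqref{eq:LY}, this bounds the two norms of $h_{t-1}$ by a
nonnegative $2\times2$ matrix applied to the two norms of $f$. Its spectral
radius is less than one if $\epsilon C_0<1-e^{-c_0}$. Since $h_{t-1}$ is again
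centred, we can iterate.
\end{proof}

\subsection{The distribution of the live points}\label{sec:halt}

Take $T$ to be an integer. We choose parameters in the following order:
\begin{itemize}
\item $r\in(1,\alpha_*)$ and $\eta\in(0,1)$;
\item $\iota>0$, sufficiently small in terms of $r$ and $\eta$;
\item $q>1$, so close to one that $\alpha:=qr<\alpha_*$ and $3(1-1/q)\le\iota$.
\end{itemize}
Until the last paragraph of the proof of Theorem~\ref{thm:upper}, we assume
that $B:=B_q\le K^\iota$, and that $K$ is large in terms of $\rho$ and these
parameters. We write $a\lesssim a'$ for $a\le K^{C_r\iota}a'$, where $C_r$
depends on $r$ alone. This absorbs constants and fixed powers of $B$ and
$\log K$. Put
\[
\gamma=K^{-\eta},\qquad\nu=K^{-(1-1/r)} .
\]

\paragraph{The halted run.}
For an iteration that removes $n$ points at threshold $v$, let $a_v=n/K$ and
$z_v=n/(K-n)$. Define the clock $N_t=\sum_{v\le t}z_v$ and its error
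$R_t=N_t-t$. We call $(k,k+1]$ block $k$. Let $\sigma$ be the first $t$ with
$|R_t-R_k|\ge\gamma$, where $k$ is the block of $t$.

We halt the run just before $\sigma$. An iteration at $\sigma$ is not carried
out, and $N$ and $R$ stay at their left limits from then on. Whether an
iteration is carried out is known before its new points are drawn. Iterations
that are carried out have $1/K\le z_v\le2\gamma$, so each block has at most
$2K$ of them.

Let $\mu_t$ be the empirical distribution of the live points at depth $t$, with
$\mu_t=0$ for $t\ge\sigma$, and let $\bar\mu_t=(\mu_t-\pi_t)\one\{t<\sigma\}$.
For $I=(s,t]$, let $\beta_I$ give mass $1/K$ to each point created in $I$, and
let $D_I=N_t-N_s$. Within a block, $D_I\le|I|+2\gamma$.

When working in block $k$ we write $\bar Q=\bar Q_k$ and
$\Gamma=\mu_k+\beta_{(k,k+1]}$, and take norms under $\pi_k$. Changing from
$\pi_k$ to $\pi_t$ within the block costs at most a factor $e$. For a family of
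functions $(g_v)_{k\le v\le k+1}$, let $g^\sharp(x)$ be $|g_k(x)|$ plus the
total variation of $v\mapsto g_v(x)$. Such suprema are universally measurable.

\paragraph{Basic relations.}
The replacement rule gives
\begin{equation}\label{eq:birth}
\beta_I(f)=\int_I\mu_{v-}(Q_vf)\,dN_v+W_I(f),
\end{equation}
where $W_I(f)$ is a sum of martingale differences, one for each new point. Here
$f$ may depend deterministically on $v$. For martingale differences and
$1\le r\le2$, we have $\E|\sum\xi_i|^r\le2\sum\E|\xi_i|^r$ \citep{BE}. Hence
\begin{equation}\label{eq:BE}
\E|W_I(f)|^r\le C\nu^r\,\E\beta_I(|f|^r).
\end{equation}

Each iteration multiplies the mean measure of all points so far by at most
$I+\bar Q$. Thus $\E\Gamma(|f|)$ is bounded by some finite multiple of
$\|f\|_q$, which justifies the following cancellation. Let $I=(s,t]$ lie in a
block, with $|I|\le1/(4B)$, so that $D_I\le1/(2B)$. For $f\ge0$ put
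$F=\sum_{i\ge0}(\bar Q/2B)^if$. Its $L^q$ and $L^\alpha$ norms are at most
twice those of $f$. By \eqref{eq:birth},
$\beta_I(F)\le(\mu_s+\beta_I)(F-f)+W_I(F)$, that is,
\begin{equation}\label{eq:res}
(\mu_s+\beta_I)(f)\le\mu_s(F)+W_I(F).
\end{equation}

Next let $h$ solve \eqref{eq:back}. Sum \eqref{eq:back} over all points, each
from depth $s$ or from its creation, and use \eqref{eq:birth}. On
$\{t<\sigma\}$ this gives
\begin{equation}\label{eq:duh}
\mu_t(f)=\mu_s(h_s)+W_{(s,t]}(h)+\int_{(s,t]}\mu_{v-}(Q_vh_v)\,dR_v .
\end{equation}
On $\{s<\sigma\le t\}$ the right side equals $\mu_{\sigma-}(h_\sigma)$. In each
block, the family $g_v=Q_vh_v\one\{v\le t\}$ satisfies
$g^\sharp\le3\bar Q(|h_k|+\int|Q_vh_v|\,dv)$ by Assumption~\ref{a:bv}. So
\begin{equation}\label{eq:sharp}
\|g^\sharp\|_p\le CB\sup_v\|h_v\|_p\qquad(p=q,\alpha),
\end{equation}
where the integral and the supremum run over the part of the block up to $t$.

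\begin{lemma}\label{lem:warm}
For $f\ge0$ and $t\le T$ we have $\E\mu_t(f)\le C\|f\|_{L^q(\pi_t)}$. In each
block up to $T$, $\E\Gamma(f)\lesssim\|f\|_q$.
\end{lemma}

\begin{proof}
Let $m<\infty$ be the best constant in the first bound. Covering a block by at
most $5B$ intervals and using \eqref{eq:res} gives
$\E\Gamma(f)\le CBm\|f\|_q$. It remains to bound $m$.

Let $\|f\|_{L^q(\pi_t)}=1$ and $s=\max(t-T_0,0)$, with a constant $T_0$ chosen
below. The right side of \eqref{eq:duh} is always at least $\mu_t(f)$, and its
martingale term has mean zero. If $s=0$, its first term has mean
$\pi_t(f)\le1$.

If $s>0$, write $h=\pi_t(f)h^1+h^0$, where $h^1$ has terminal value
$\one_{A_t}$. Apply Lemma~\ref{lem:stable} to $h^1$ with exponent $\alpha$ and
to $h^0$ with exponent $q$. Since $\mu_s$ has mass at most one, for any $a\ge1$,
\[
\E\mu_s(h_s)\le a+\E\mu_s\bigl(h_s^1\one\{h_s^1>a\}+|h_s^0|\bigr)
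\le a+Cm(a^{1-r}+e^{-cT_0}).
\]
Choose $a$ and $T_0$ so that this is at most $a+m/4$.

The integral of $dR$ over any interval in a block is at most $2\gamma$ in
absolute value. Summation by parts, for each point separately, therefore bounds
a block's contribution to the last term of \eqref{eq:duh} by
$4\gamma\Gamma(g^\sharp)$. By \eqref{eq:sharp}, these contributions have total
mean at most $C\gamma B^2m\le m/4$. Hence $m\le2a$.
\end{proof}

\subsection{Feedback through the thresholds}

The last term of \eqref{eq:duh} pairs the error of the live points with the
error of the clock. We show that it is of second order, using a dyadic
decomposition as in the construction of the integral of \citet{Young}.

Write $\nn\xi=(\E|\xi|^r)^{1/r}$ for a random variable, and
$\nn{(\xi_i)}=(\E\sum_i|\xi_i|^r)^{1/r}$ for a finite random sequence. Define
\[
\chi=\nu+\sup\bigl\{\nn{\bar\mu_t(f)}:t\le T,\ \|f\|_{L^\alpha(\pi_t)}\le1\bigr\}.
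\]
This is finite by Jensen's inequality and Lemma~\ref{lem:warm}, because
$\||f|^r\|_q=\|f\|_\alpha^r$. Call $\xi$ \emph{second order} if
\[
\nn\xi\lesssim\gamma^{1/2}\chi\qquad\text{and}\qquad\E|\xi|\lesssim\chi^r .
\]
Since $\chi\ge\nu\ge K^{-1/2}$, this holds whenever
$\nn\xi\lesssim K^{-1}(1+\chi)$.

Let $\delta$ be the power of two in $(K^{-2}/2,K^{-2}]$. Our choice of $q$
gives $\delta^{-(1-1/q)}\le K^\iota$. Divide a block into \emph{cells}
$c=(c^-,c^-+\delta]$, whose endpoints form the \emph{grid}. Put
$\bar D_c=(\mu_{c^-}+\beta_c)(u\in c)$. This bounds the sum of $a_v$ over the
iterations in $c$, including a refused iteration at $\sigma$. In particular
$D_c\le2\bar D_c$.

\begin{lemma}\label{lem:feedback}
In each block $k<T$,
\[
\nn{(\bar D_c)}\lesssim\chi,\qquad
\nn{\sup\nolimits_{k\le t\le k+1}|R_t-R_k|}\lesssim\chi .
\]
If a deterministic family $g$ satisfies $g_v=0$ off $A_v$, $\pi(g_v)=0$ and
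$\|g^\sharp\|_\alpha\lesssim1$, then $\int_{(k,k+1]}\mu_{v-}(g_v)\,dR_v$ is
second order.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of dyadic subintervals of the block with length at
least $\delta$. It has $O(\log K)$ levels. Write $\Delta_I$ for the increment
over $I$. We use five elementary facts.
\begin{enumerate}
\item[(a)] If at most $1/\delta$ functions satisfy $\sum|f_i|\le f$, then
$\sum\|f_i\|_\alpha^r\lesssim\|f\|_\alpha^r$. Indeed,
$\sum\|f_i\|_\alpha^\alpha\le\|f\|_\alpha^\alpha$, and H\"older's inequality
costs a factor $\delta^{-(1-1/q)}$.

\item[(b)] If a random seminorm $\Phi$ satisfies $\nn{\Phi(f)}\le a\|f\|_\alpha$
for all $f$, then
$\nn{\max_{t\in\text{grid}}\Phi(g_t)}\lesssim a\|g^\sharp\|_\alpha$ for every
family $g$. Indeed, $g_t$ is $g_k$ plus $O(\log K)$ increments $\Delta_Ig$, and
(a) applies on each level.

\item[(c)] If $|f_I|\le f$ for $I\in\mathcal D$, then
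$\nn{(W_I(f_I))}\lesssim\nu\|f\|_\alpha$. This follows by summing
\eqref{eq:BE} over each level and using Lemma~\ref{lem:warm}.

\item[(d)] If $f\ge0$ and $\|f\|_\alpha\lesssim1$, then
$\Gamma(f)\lesssim1+\xi$ for some $\xi\ge0$ with $\nn\xi\lesssim\chi$. This
follows from \eqref{eq:res} and $\mu_s(F)\le\pi_s(F)+|\bar\mu_s(F)|$.

\item[(e)] Suppose that $\nn{(\xi_i)}\lesssim\chi$,
$\nn{(\xi_i')}\lesssim\chi$, $\max|\xi_i'|\lesssim\gamma$ and
$\sum|\xi_i'|\lesssim1$. Then $\sum|\xi_i\xi_i'|$ is second order. Indeed, for
$p=r/(r-1)>r$ we have $\|\xi'\|_{\ell^p}\lesssim\gamma^{1/r}\le\gamma^{1/2}$
and $\E\|\xi'\|_{\ell^p}^p\lesssim\chi^r$. H\"older's inequality gives both
bounds, since $1+r/p=r$.
\end{enumerate}

\textbf{Step 1: removals in a cell.}
Apply \eqref{eq:res} with $I=c$ and $f=\one\{u\in c\}$:
\[
\bar D_c\le\pi_{c^-}(F_c)+|\bar\mu_{c^-}(F_c)|+|W_c(F_c)|,
\qquad\Bigl\|\sum_cF_c\Bigr\|_\alpha\le2 .
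\]
The first term is at most $C\delta^{1/q}\lesssim\delta$, so its $\ell^r$ norm
over cells is $\lesssim\delta^{1-1/r}\le\nu$. Facts (a) and (c) handle the
other two terms. Thus $\nn{(\bar D_c)}\lesssim\chi$. Lemma~\ref{lem:warm} also
gives $\E D_c\lesssim\delta$. As $D_c\le1$, it follows that
$\nn{D_c}\lesssim\delta^{1/r}\le K^{-1}$.

\textbf{Step 2: discretisation errors.}
Suppose $f_c\ge0$, $\sum_cf_c\le f$ and $\|f\|_\alpha\lesssim1$. Put
$O_c=\mu_{c^-}(f_c)+\beta_c(f)$. We claim that
\begin{equation}\label{eq:rem}
\sum_c(D_c+\delta)O_c\quad\text{is second order.}
\end{equation}
The sum $\delta\sum O_c\le2\delta\Gamma(f)$ is covered by (d). By
\eqref{eq:birth},
\[
O_c\le\pi_{c^-}(f_c)+|\bar\mu_{c^-}(f_c)|+|W_c(f)|+D_c\Gamma(\bar Qf).
\]
For the first term, Step 1 gives
$\nn{\sum_cD_c\pi_{c^-}(f_c)}\lesssim K^{-1}$. The other three terms form
sequences of norm $\lesssim\chi$: the first by (a), the second by (c), and the
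third by (d), Step 1 and $\sum D_c\le2$. Apply (e) with $\xi_c'=D_c$.

\textbf{Step 3: an increment formula.}
Let $g_v$ vanish off $A_v$, with $\|g^\sharp\|_\alpha\lesssim1$. We do not yet
assume that $g_v$ is centred. Take grid points $s<t<\sigma$ and $I=(s,t]$. Then
$\mu_t(g_t)=\mu_s(g_t)+\beta_I(g_t)$.

The function $Q_vg_t$ vanishes at all points of depth at most $v$. So for
$v\in c\subset I$,
\[
|\mu_{v-}(Q_vg_t)-\mu_{c^-}(Q_{c^-}g_t)|\le O_c ,
\]
where $O_c$ is formed from $f=\bar Qg^\sharp$ and
$f_c=\sup_{v\in c}\max_{t\in\text{grid}}|(Q_v-Q_{c^-})g_t|$.
Assumption~\ref{a:bv} gives $\sum f_c\le f$. From \eqref{eq:birth} and
invariance we obtain
\begin{equation}\label{eq:inc}
\begin{gathered}
\mu_t(g_t)=\mu_s(g_t)+\sum_{c\subset I}D_c\,\pi_{c^-}(g_t)+W_I(g_t)+E_I,\\
|E_I|\le D_IS+\sum_{c\subset I}D_cO_c,\qquad
S=\max_{v,w,t\in\text{grid}}|\bar\mu_v(Q_wg_t)| .
\end{gathered}
\end{equation}

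To bound $S$, let $y<\infty$ be the supremum of
$\nn{\max_{v\in\text{grid}}|\bar\mu_v(f)|}$ over $\|f\|_\alpha\le1$. Using (b)
first in $w$ and then in $t$ gives $\nn S\lesssim y$.

Now let $\|f\|_\alpha\le1$ and take $g_t=(f-\pi_t(f))\one_{A_t}$, for which
$\|g^\sharp\|_\alpha\le C$. Then \eqref{eq:inc} reads
$\bar\mu_t(f)=\bar\mu_s(g_t)+W_I(g_t)+E_I$. Fix a dyadic length
$\tau\in[\gamma,1]$ and an interval $(s,s+\tau]\in\mathcal D$. By (b), Doob's
inequality and \eqref{eq:rem},
\[
\nn{\max\nolimits_{t\in\text{grid}\cap[s,s+\tau]}|\bar\mu_t(f)|}
\lesssim\chi+\tau y .
\]
Adding $r$th powers over the $1/\tau$ such intervals gives
$y\lesssim\tau^{-1/r}\chi+\tau^{1-1/r}y$. Choose $\tau$ of order $K^{-C'\iota}$,
with $C'$ large in terms of $r$. This is at least $\gamma$ because $\iota$ is
small. The last term can then be absorbed, and $y\lesssim\chi$.

Call $I=(s,t]\in\mathcal D$ \emph{complete} if $t<\sigma$. For every family $g$
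as at the start of this step, we now have $\nn S\lesssim\chi$. Since
$\sum_{I\in\mathcal D}D_I^r\lesssim1$, fact (c) and \eqref{eq:rem} give
\begin{equation}\label{eq:incbound}
\nn{(W_I(g_t)+E_I)_{I\text{ complete}}}\lesssim\chi .
\end{equation}

\textbf{Step 4: increments of the clock.}
Put $\tilde R_t=\int_{(k,t]}e^{v-k}\,dR_v$. Take $g_t=\one_{A_t}$ in
\eqref{eq:inc} and multiply by $e^{t-k}$. For complete $I$ this gives
\[
\sum_{c\subset I}D_ce^{c^--k}-(e^{t-k}-e^{s-k})
=-e^{t-k}\bigl(\bar\mu_s(\Delta_Ig)+W_I(g_t)+E_I\bigr).
\]
The left side is $\Delta_I\tilde R+O(\delta D_I)$. By (a) and
\eqref{eq:incbound}, the increments of $\tilde R$ over complete intervals form
a sequence of norm $\lesssim\chi$.

Any interval that starts on the grid and lies before $\sigma$ is a union of
$O(\log K)$ complete intervals and part of one cell. On that part, $\tilde R$
changes by at most $e(D_c+\delta)$. Each level has at most one incomplete
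interval on which $\tilde R$ is not constant. Therefore
\begin{equation}\label{eq:clock}
\nn{(\Delta_I\tilde R)_{I\in\mathcal D}}\lesssim\chi,\qquad
\nn{\sup\nolimits_t|\tilde R_t|}\lesssim\chi .
\end{equation}
Integration by parts gives $\sup_t|R_t-R_k|\le\sup_t|\tilde R_t|$, which proves
the second bound of the lemma. It also gives $|\Delta_I\tilde R|\le C\gamma$.
Finally, $\sum_{I\in\mathcal D}|\Delta_I\tilde R|\lesssim1$.

\textbf{Step 5: the integral.}
Let $g$ be as in the lemma. Replacing $g_v$ by $e^{k-v}g_v$, we may integrate
against $\tilde R$ instead of $R$. Put $Y_t=\mu_t(g_t)$. On a cell $c$, replace
the integrand by $Y_{c^-}$. The total error is second order by \eqref{eq:rem},
with $f=g^\sharp$ and $f_c$ the variation of $g$ over $[c^-,c^-+\delta]$.

Expanding $Y_{c^-}-Y_k$ along the binary digits of $c^-$ gives
\[
\sum_cY_{c^-}\Delta_c\tilde R
=Y_k\,\Delta_{(k,k+1]}\tilde R+\sum_I\Delta_IY\,\Delta_{I'}\tilde R .
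\]
Here $I\in\mathcal D$ runs over left halves of dyadic intervals, and $I'$ is the
corresponding right half. A term vanishes unless $I$ is complete. For complete
$I$, \eqref{eq:inc} and $\pi(g_t)=0$ give
$\Delta_IY=\bar\mu_s(\Delta_Ig)+W_I(g_t)+E_I$. These increments, together with
$Y_k=\bar\mu_k(g_k)$, form a sequence of norm $\lesssim\chi$, by (a) and
\eqref{eq:incbound}. Fact (e) and Step 4 complete the proof.
\end{proof}

\subsection{The error of a whole run}

\begin{theorem}\label{thm:upper}
Let $\rho<\rho_c$ and $\zeta>0$. There are $q\in(1,2)$ and $C<\infty$, depending
only on $\rho$ and $\zeta$, with the following property. For every plateau-free
likelihood, every sampler satisfying Assumptions~\ref{a:gap} and~\ref{a:bv}, and
all $K\ge2$, $T\ge1$ and $0<\epsilon\le1$,
\begin{equation}\label{eq:main}
\Pr(\Err_T>\epsilon)\le
C\,B_q^{\,C}\,\frac{T}{\epsilon^{\alpha_*}K^{\alpha_*-1-\zeta}} .
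\end{equation}
The values of $\rho_c$ and $\alpha_*$ for the reversible class apply when every
$Q_t$ is reversible.
\end{theorem}

\begin{proof}
We first bound $\chi$. Apply \eqref{eq:duh} with $s=0$ to a centred $f$ with
$\|f\|_{L^\alpha(\pi_t)}\le2$. By Lemma~\ref{lem:stable}, the norms of $h$ in
block $k$ are at most $Ce^{-c(t-k)}$, which is summable in $k$. The initial
term is an average of independent centred variables, so it has norm
$\lesssim\nu$. The same holds for the martingale term, by \eqref{eq:BE} and
Lemma~\ref{lem:warm}. The integral has norm $\lesssim\gamma^{1/2}\chi$, by
\eqref{eq:sharp} and Lemma~\ref{lem:feedback}. Thus
$\chi\lesssim\nu+\gamma^{1/2}\chi$. Since $\iota$ is small compared with $\eta$,
\[
\chi\lesssim\nu .
\]

Next we bound the probability of halting. In block $k$ put
$\Xi_k=\sup_t|R_t-R_k|+2\max_c\bar D_c$, so that $\E\Xi_k^r\lesssim\nu^r$. If
$\sigma$ lies in this block, then $\Xi_k\ge\gamma$. Indeed, a refused iteration
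in a cell $c$ has $z_\sigma\le2\bar D_c$ unless $\bar D_c>1/2$. Hence
\[
\Pr(\sigma\le T)\lesssim T\nu^r\gamma^{-r}.
\]

Now let $h$ have terminal value $\one_{A_T}$ at $T$, so that $\pi_v(h_v)=1$.
Write $Q_vh_v=\one_{A_v}+g_v$. The family $g$ satisfies the hypotheses of
Lemma~\ref{lem:feedback} in every block. Note that $\mu_{v-}(A_v)z_v=a_v$. For
integers $n\le T$ with $n<\sigma$, \eqref{eq:duh} therefore becomes
\[
\sum_{v\le n}a_v-n=\bar\mu_n(h_n)-\bar\mu_0(h_0)-W_{(0,n]}(h)
-\int_{(0,n]}\mu_{v-}(g_v)\,dR_v .
\]
Take absolute values and the maximum over $n$. The first three terms then have
$r$th moments $\lesssim T\nu^r$, using Doob's inequality for the third. The
fourth has mean $\lesssim T\nu^r$, being bounded by a sum of $T$ second-order
variables.

Since $a_v\le-\log(1-a_v)\le z_v\le a_v+z_v^2$, for $t<\sigma$ in block $k$ we
have
\[
|\log\hat X_t+t|\le\Bigl|\sum_{v\le k}a_v-k\Bigr|+\Xi_k+\sum_{v\le t}z_v^2 .
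\]
Each block contributes at most $\sum_cD_c^r$ to the last sum, and this has mean
$\lesssim\nu^r$. Markov's inequality gives
\[
\Pr(\Err_T>\epsilon)\lesssim T\nu^r(\gamma^{-r}+\epsilon^{-r})
\le2\,TK^{1-r+2\eta}\epsilon^{-\alpha_*}.
\]

Choose $r$, $\eta$ and then $\iota$ so that
$\alpha_*-r+2\eta+C_r\iota\le\zeta$. This proves \eqref{eq:main} when $K$ is
large and $B_q\le K^\iota$. Otherwise the right side of \eqref{eq:main} exceeds
one for large enough $C$, since $B_q\ge1$. Rounding $T$ up costs a factor two.
\end{proof}

Choose $\ell_T$ with $X(\ell_T)=e^{-T}$, and let
$Z_T=\int\min(\Lik,\ell_T)\,d\pi$ be the marginal likelihood truncated at depth
$T$. Its usual estimate $\hat Z_T$ weights each discarded likelihood by the
decrease of $\hat X$, and adds $\ell_T\hat X_T$.

\begin{corollary}\label{cor:Z}
Under the hypotheses of Theorem~\ref{thm:upper}, the bound \eqref{eq:main} also
holds for $|\log(\hat Z_T/Z_T)|$. For each $\kappa'>\kappa(\rho)$, both errors
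tend to zero in probability as $T\to\infty$ with $K\ge T^{\kappa'}$, uniformly
over likelihoods and samplers with given $\rho$ and $(B_q)$.
\end{corollary}

\begin{proof}
We have $Z_T=\int_0^{\ell_T}X(\ell)\,d\ell$ and
$\hat Z_T=\int_0^{\ell_T}\hat X_{-\log X(\ell)}\,d\ell$. Hence
$|\log(\hat Z_T/Z_T)|\le\Err_T$. Take $\zeta<\alpha_*-1-1/\kappa'$.
\end{proof}

\section{Limits to sampling efficiently}\label{sec:lower}

We now construct samplers that show the exponent to be optimal. They exist for
every plateau-free likelihood. The auxiliary notation of
Section~\ref{sec:upper} is no longer in force, and constants may depend on the
sampler.

\subsection{Random walks in depth}

Let $w$ be a Lipschitz probability density on $\mathbb R$ with compact support
and $\int e^\xi w(\xi)\,d\xi=1$. Then $w^*(\xi)=e^{-\xi}w(-\xi)$ is also a
probability density. For $x>0$ put $p(x)=\int_{-\infty}^{-x}w$ and
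$p^*(x)=\int_{-\infty}^{-x}w^*$. Their integrals against $e^{-x}dx$ are
$\int(1-e^\xi)_+w$ and $\int(e^\xi-1)_+w$, which have a common value $c_w>0$.

For depths $x,y>t$ define the transition density
\[
P_t(x,y)=w(y-x)+c_w^{-1}\,p(x-t)\,p^*(y-t)\,e^{t-y}.
\]
This walk adds an increment with density $w$, and restarts just above the
threshold if it would cross it. Since $e^{-x}w(y-x)=e^{-y}w^*(x-y)$, its adjoint
under $e^{t-x}dx$ is the same walk with $w$ and $w^*$ exchanged. So $P_t$
preserves that law, and it is reversible if $w=w^*$. We obtain a kernel on the
parameter space by drawing the new point from $\pi$ conditioned on its depth.
The \emph{walk sampler} is $Q_t=P_t^M$. It almost surely produces no ties.

\begin{lemma}\label{lem:walk}
Every walk sampler satisfies Assumption~\ref{a:bv}. A single step satisfies
Assumption~\ref{a:gap} with $\rho_1=\int e^{\xi/2}w(\xi)\,d\xi<1$. If $w=w^*$,
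a single step has norm at most $\rho_1$ on centred functions in $L^2(\pi_t)$.
\end{lemma}

\begin{proof}
Conditional expectation given depth is a contraction, so it is enough to
consider functions of depth. Over $k\le t\le k+1$, the initial value plus the
variation of $P_t(x,y)$ is at most $2w(y-x)+C\one\{k<x,y\le k+C\}$. This kernel
is bounded on $L^q(\pi_k)$, uniformly in $k$ and $q\ge1$.
Lemma~\ref{lem:app}(a) extends Assumption~\ref{a:bv} to $M$ steps.

By Minkowski's inequality, the first term of $P_t$ has $L^2$ norm at most
$\rho_1$. The second has the quadratic form
$c_w^{-1}\langle f,p\rangle\langle f,p^*\rangle$, where $p$ and $p^*$ are
shifted by $t$. Suppose a centred $f$ had $\langle f,P_tf\rangle>\rho_1\|f\|^2$.
Then this strict inequality would hold for every nonzero element of the span of
$1$ and $f$. That span contains a nonzero element orthogonal to $p$, a
contradiction. If $w=w^*$, the second form is nonnegative, so the spectrum is
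also bounded below by $-\rho_1$.
\end{proof}

Let $S$ be the sum of $M$ independent increments with density $w$, and put
\[
\varphi(\theta)=\E e^{\theta S},\qquad\text{so that }\varphi(0)=\varphi(1)=1 .
\]
Let $w$ be supported in $[-J/M,J/M]$. A restart only raises the walk. So a chain
from depth $x$ can be coupled to end at depth at least $x+S$, with equality if
$x>t+J$. It always ends within distance $J$ of $x$.

\subsection{Polynomially many live points}

The next proof compares the live points with killed branching random walks, as
\citet{BG} do for branching with selection. The exponent $1/\theta_0$ is the one
found by \citet{AHZ} for the total progeny of such walks. We prove the estimate
we need directly.

\begin{proposition}\label{prop:poly}
Suppose a walk sampler has $\varphi'(1)>1$, and let $\theta_0\in(0,1)$ solve
$\varphi(\theta_0)=\theta_0$. For every $\zeta>0$,
$\Pr(\Err_T\le1/20)\to0$ as $K\to\infty$ with $T\ge K^{1/\theta_0-1+\zeta}$.
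\end{proposition}

\begin{proof}
\textbf{A large family.}
Consider particles that drift at speed $-1$ and have children at unit rate, each
child displaced from its parent by an independent copy of $S$. Particles are
killed on entering $(-\infty,0]$. We claim that one particle started at $1/8$
has at least $K$ living descendants at some time before $C_1\log K$, with
probability at least $K^{-1/\theta_0-\zeta/2}$.

Let $\theta\in\{\theta_0,1\}$, and start at $y_0>0$. Without killing,
$\sum_ie^{\theta(y_i-y_0)}$ has mean one at all times, because
$\varphi(\theta)=\theta$. By the many-to-one formula, an ancestral path weighted
in this way is a L\'evy process with drift $-1$ and jump measure
$e^{\theta s}\Pr(S\in ds)$. Its mean velocity is $v=\varphi'(\theta)-1$, which
is positive for $\theta=1$ and negative for $\theta=\theta_0$.

Fix a small $\eta>0$. Let $N$ count the particles at time $\tau$ whose paths stay
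positive and within $\eta\tau$ of the line $y_0+vs$, $0\le s\le\tau$. For large
$\tau$, the weighted path does so with probability at least some $c>0$ in two
cases: when $\theta=1$ and $y_0=1/8$, and when $\theta=\theta_0$ and
$y_0\ge(|v|+2\eta)\tau$. In both cases
\[
ce^{-\theta(v+\eta)\tau}\le\E N\le e^{-\theta(v-\eta)\tau}.
\]
A particle at $y$ has on average at most $e^{\theta(y-y_0-(v-\eta)\tau)}$ counted
descendants. Two counted particles separate at a birth whose parent has
$y-y_0\le(v_++\eta)\tau$. Summing over such births, and using
$\varphi(\theta)\le1$, we get
\[
\E N(N-1)\le2\tau\,e^{\theta(v_++\eta)\tau}e^{-2\theta(v-\eta)\tau}.
\]
The Paley--Zygmund inequality now gives
\[
\Pr(N\ge\tfrac12\E N)\ge c\,\tau^{-1}e^{-\theta(v_++5\eta)\tau}.
\]

Use this first with $\theta=1$ and $\tau=L/v$, for large $L$. With probability
at least $e^{-(1+O(\eta))L}$, some particle reaches height
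$L'=(1-O(\eta))L$. Use it again from that particle, with $\theta=\theta_0$ and
$\tau=L'/(|v|+2\eta)$. With probability at least $e^{-O(\eta)L}$, it has at
least $e^{(1-O(\eta))\theta_0L}$ living descendants. The claim follows with
$L=(1/\theta_0+O(\eta))\log K$ and $\eta$ small.

\textbf{A large family spoils the run.}
Let $t_n$ be the $n$th threshold and $h=-\log(1-1/K)$, so that
$1/K\le h\le1/(K-1)$. If $\Err_T\le1/20$, then
\begin{equation}\label{eq:acc}
|t_{n+j}-t_n-jh|\le1/10\qquad\text{whenever }(n+j)h\le T-1 .
\end{equation}
Divide these iterations into trials of length $\lceil(C_1\log K+1)K\rceil$.
Condition on the past at the start of a trial, just after a removal at
threshold $t$. If fewer than $K/3$ survivors lie above $t+1/4$, the threshold is
at most $t+1/4$ after $\lceil K/2\rceil$ further removals. This violates
\eqref{eq:acc}.

Otherwise run the trial in continuous time $s$. Each of the $K-1$ survivors has
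children at unit rate, and each birth is followed by the removal of the lowest
point. Except with probability $e^{-cK/\log K}$, there are at most
$(K-1)s+K/100$ births by time $s$, for all $s\le C_1\log K$. On this event,
\eqref{eq:acc} keeps the threshold below the line $t+1/8+s$.

Attach independent copies of the branching process to $\lceil K/3\rceil$
survivors above $t+1/4$, measuring heights from this line. Match each particle
to a live point at least as deep, with the same birth times and the coupling
described above. While the threshold is below the line, no point matched to a
living particle is removed. So no copy can reach $K$ living particles.

Consequently each trial violates \eqref{eq:acc} with conditional probability at
least
\[
1-(1-K^{-1/\theta_0-\zeta/2})^{K/3}-e^{-cK/\log K}
\ge cK^{1-1/\theta_0-\zeta/2}.
\]
There are at least $cT/\log K$ trials, so the probability of no violation tends
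to zero.
\end{proof}

\subsection{Exponentially many live points}

When $\varphi'(1)<1$, the live points cannot advance as fast as the volume
estimate assumes. The speed limit $\inf_{\theta>0}\varphi(\theta)/\theta$ is
familiar from branching random walks with selection \citep{BD,DR}. What needs
proof is that restarts at the threshold do not raise it.

\begin{proposition}\label{prop:exp}
Suppose a walk sampler has $\varphi'(1)<1$. There are $c,C,K_0>0$ such that, for
$K\ge K_0$ and $0<\epsilon<1$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:frozen}
\hat X_t\le\bigl(CK\epsilon^{-2}e^{-t}\bigr)^{1+c}\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Choose $\theta>1$ with $1<\varphi(\theta)<\theta$, and put
$g=1+\varphi(\theta)/(K-1)$. Let $q_t(x,y)$ be the transition density of $Q_t$
in depth. It vanishes if $x\le t$ or $|x-y|>J$. It is bounded, and Lipschitz in
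$x>t$, uniformly in $t$ and $y$. The coupling with $x+S$, applied to the walk
and to its adjoint, gives
\begin{equation}\label{eq:two}
\int q_t(x,y)e^{\theta y}\,dy\le\varphi(\theta)e^{\theta x}+Ce^{\theta t},
\qquad
\int e^{-\theta x}q_t(x,y)\,dx\le\varphi(\theta)e^{-\theta y}.
\end{equation}
For the second bound, note that $e^{(1-\theta)x}$ is decreasing and that
$\int e^{(1-\theta)\xi}w^*=\int e^{\theta\xi}w$.

Let $\mu_n$ be the empirical law of the live depths after $n$ iterations. Put
$G_n=\int e^{\theta x}\mu_n(dx)$, so that $e^{\theta t_{n+1}}\le G_n$. By
\eqref{eq:two},
\begin{equation}\label{eq:drift}
\E[G_{n+1}\mid\mu_n]\le gG_n+Ce^{\theta t_{n+1}}/K .
\end{equation}
We claim that, for every integer $\tau\ge1$ and all $K\ge K_0(\tau)$, a run from
any $K$ distinct depths satisfies
\begin{equation}\label{eq:claim}
\E e^{\theta t_{n+1}}\le Cg^nG_0\qquad(n<\tau K),
\end{equation}
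where $C$ does not depend on $\tau$.

The walk is defined for all real thresholds and commutes with translations, so
we may assume $G_0=1$. Let $\beta_n$ give mass $1/K$ to each of the first $n$ new
depths. Its compensator has a density $\psi_n\le C\tau$, given by $\psi_0=0$ and
\[
\psi_{n+1}(y)=\psi_n(y)+\frac1{K-1}\int q_{t_{n+1}}(x,y)\,(\mu_0+\beta_n)(dx).
\]
Partition $\mathbb R$ into intervals $I$ of length $\delta=K^{-1/8}$. Doob's
inequality gives
\[
\sum_I\E\max_{n\le\tau K}\Bigl(\beta_n(I)-\int_I\psi_n\Bigr)^2\le4\tau/K .
\]
So with probability at least $1-4\tau K^{-1/2}$, all these differences are at
most $\delta^2$ in absolute value. On that event, replacing $\beta_n(dx)$ by
$\psi_n(x)\,dx$ changes the integral in the recursion by at most
$C_\tau\delta$. This uses the support and Lipschitz properties of $q_t$; the one
interval containing its jump has mass $O(\tau\delta)$.

Also $\int q_t(x,y)\mu_0(dx)\le Ce^{-\theta y}$ and $\int q_t(x,y)\,dx\le C$.
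Induction with the second bound in \eqref{eq:two} yields
\[
\psi_n(y)\le Cg^ne^{-\theta y}+C_\tau\delta .
\]
Put $Y=K^{1/16}$. For $y\ge0$ it follows that
\[
\mu_n(y,\infty)\le\mu_0(y,\infty)+\beta_n(y,Y]+\mu_n(Y,\infty)
\le Cg^ne^{-\theta y}+C_\tau\delta Y+G_ne^{-\theta Y}.
\]
The increments of $G_n$ lie in $[0,CG_n]$ and have conditional mean at most
$CG_n/K$. Hence $\E G_n^2\le C_\tau$. So with probability $1-o(1)$ as
$K\to\infty$, uniformly in the starting depths, the last two terms add up to
less than $1/2$. Since $\mu_n(y,\infty)=1$ for $y<t_{n+1}$, we then have
$e^{\theta t_{n+1}}\le2Cg^n$, taking $C\ge1$. The remaining event contributes
$o(1)$ to $\E e^{\theta t_{n+1}}$, by the Cauchy--Schwarz inequality. This
proves \eqref{eq:claim}.

By \eqref{eq:drift} and \eqref{eq:claim},
$\E G_{\tau K}\le(1+C\tau)g^{\tau K}G_0$. Fix
$v\in(\varphi(\theta)/\theta,1)$. For $\tau$ large, and then $K$ large, this is
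at most $e^{\theta v\tau}G_0$. Thus $e^{-\theta v\tau j}G_{j\tau K}/G_0$ is a
supermartingale in $j$. It stays below $2/\epsilon$ with probability at least
$1-\epsilon/2$. With at least the same probability, all initial depths are below
$\log(2K/\epsilon)$. As the thresholds increase, these two events imply
\[
t_n\le vn/K+\log(CK\epsilon^{-2})\qquad\text{for all }n .
\]
If $t_n\le t<t_{n+1}$, then $\hat X_t\le e^{-n/K}$. This gives
\eqref{eq:frozen} with $1+c=1/v$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:lower}
Fix any plateau-free likelihood, $\rho\in(0,1)$, and either the class of
reversible samplers or the class of all samplers. In each case below, the class
contains a sampler that satisfies Assumptions~\ref{a:gap} and~\ref{a:bv} and has
the stated property.
\begin{enumerate}
\item[(i)] If $\rho<\rho_c$ and $0<\kappa'<\kappa(\rho)$, then
$\Pr(\Err_T\le1/20)\to0$ as $K\to\infty$ with $K\le T^{\kappa'}$. For
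$\rho=\rho_c$, any $\kappa'>0$ may be prescribed.
\item[(ii)] If $\rho>\rho_c$, then the conclusion of
Proposition~\ref{prop:exp} holds. In particular, for some $c'>0$,
$\Pr(\log\hat X_T+T\le-c'T)\to1$ as $T\to\infty$ with $K_0\le K\le e^{c'T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\rho\le1/2$, take exact sampling, which satisfies Assumption~\ref{a:bv} by
Lemma~\ref{lem:app}(d). The number of iterations up to depth $T$ is Poisson with
mean $KT$. So $\log\hat X_T$ is asymptotically normal, with standard deviation
at least $\sqrt{T/K}\to\infty$.

For $\rho>1/2$ we use walk samplers with $M=1$. In the reversible class take
\begin{equation}\label{eq:ext}
w(\xi)\propto e^{-\xi/2}\bigl(\omega(\xi-2b)+\omega(\xi+2b)\bigr),
\end{equation}
where $\omega$ is a narrow even Lipschitz bump. Then $w=w^*$. In the general
class, mix narrow bumps at $-2\log\rho$ and at a distant negative point, with
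weights such that $\int e^\xi w=1$. Let the bumps narrow, and the distant point
tend to $-\infty$. In both cases $\varphi$ converges on $(0,\infty)$ to the
function $\lambda$ of \eqref{eq:lambda}. By convexity the derivatives converge
too.

Perform this construction with a slightly smaller value in place of $\rho$. Then
$\varphi(1/2)\le\rho$, so Lemma~\ref{lem:walk} gives both assumptions. If
$1/2<\rho<\rho_c$, then $\theta_*$ is a simple root of
$\lambda(\theta)=\theta$. We can therefore arrange that $\varphi'(1)>1$ and
$1/\theta_0-1<1/\kappa'$, and apply Proposition~\ref{prop:poly}. The case
$\rho=\rho_c$ follows because $\kappa$ diverges as $\rho\uparrow\rho_c$. If
$\rho>\rho_c$, we can arrange that $\varphi'(1)<1$, and apply
Proposition~\ref{prop:exp}, with $\epsilon=1/T$ for the last assertion.
\end{proof}

\section*{Consequences for snowballing nested sampling}

We translate these results into numbers of steps. Say that a reversible step
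$P_t$ has \emph{relaxation time} at most $\tau$ if its norm on centred functions
in $L^2(\pi_t)$ is at most $e^{-1/\tau}$ for all $t$.

\begin{corollary}\label{cor:steps}
Consider $M$ reversible steps with relaxation time at most $\tau$, for a
plateau-free likelihood and under Assumption~\ref{a:bv}. If $M\ge\tau\log2$,
then $K=T^{1+o(1)}$ live points make $\Err_T$ tend to zero in probability. If
$M\ge0.273\,\tau$, polynomially many do. If $M\le\tau/4$, some such steps
require exponentially many, in the sense of Theorem~\ref{thm:lower}(ii).
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:Z} with $\rho=e^{-M/\tau}$, noting that
$-\log\rho_c=0.2721\ldots$. For the last claim let $\log\cosh b=1/\tau$. Since
$2b\tanh b<4\log\cosh b$, we have $2Mb\tanh b<1$. Take \eqref{eq:ext} with a
slightly larger $b$ and a narrow bump. Then $\rho_1\le e^{-1/\tau}$ and
$\varphi'(1)<1$, so Lemma~\ref{lem:walk} and Proposition~\ref{prop:exp} apply.
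\end{proof}

\begin{corollary}\label{cor:KM}
Take a spherical Gaussian likelihood centred in the unit cube of a fixed
dimension, with the uniform prior. Let its width tend to zero, so that
$H\to\infty$, and put $T=2H$ and $K=\lceil H^2\rceil$. For every $M\ge1$ there
are a reversible walk step and $c>0$ such that:
\begin{enumerate}
\item[(i)] with $K$ live points and $3M$ steps, $\hat Z_T/Z\to1$ in probability;
\item[(ii)] with $3K$ live points and $M$ steps,
$\Pr(\hat Z_T/Z\le e^{-cH})\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the step from the last proof with $\tau=4M$. Let $s$ be the width and $d$
the dimension, and normalise $\max\Lik=1$. Then $Z$ and $e^{-H}$ are both of
order $s^d$, and $0\le Z-Z_T\le e^{-2H}$. With $3M$ steps,
$\rho\le e^{-3/4}<1/2$, so (i) follows from Corollary~\ref{cor:Z}.

With $M$ steps, integrate \eqref{eq:frozen} over $\ell$, using $\epsilon=1/H$ and
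$X(\ell)\le Cs^d(\log(1/\ell))^{d/2}$. This gives
$\hat Z_T\le C(H^4s^d)^{1+c}$ with probability at least $1-1/H$, and (ii)
follows with a smaller $c$.
\end{proof}

The two runs have the same product of live points and steps, and both factors
can be arbitrarily large. So the invariance proposed by \citet{B23,B26} does not
hold uniformly in the depth. This leaves intact the expectation of convergence
as $K\to\infty$ for a fixed likelihood. It shows that such convergence may begin
only when $K$ is exponential in $H$.

\section{Discussion}\label{sec:disc}

Under our two assumptions, a step sampler need not come close to forgetting its
starting point. A correlation of one half preserves the error scale
$\sqrt{T/K}$ of exact sampling, up to a factor $K^{o(1)}$, and no larger
correlation guarantees this. Between one half and $\rho_c$, additional live
points compensate at a polynomial price, whose worst-case exponent is
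$\kappa(\rho)$. Beyond $\rho_c$ the price can be exponential. The dimension and
the shape of the contours enter the upper bound only through $\rho$ and $B_q$.

The analysis has limitations. First, the lower bounds use constructed samplers.
They show what a correlation bound can guarantee, and a particular sampler may
do much better. Second, Assumption~\ref{a:gap} is global, so it fails for
chains that cannot move between modes. Third, proposals may depend on the
threshold but may not be tuned on the live points. Fourth, the constant in
\eqref{eq:main} is not explicit, and the bounds on $B_q$ that need no smoothness
grow exponentially with $M$. Lemma~\ref{lem:app}(d) gives a linear bound under
a Lipschitz condition. Finally, at $\rho=\rho_c$ we have shown only that no
exponent works for all samplers.

\appendix
\section{Bounded variation for common step samplers}\label{app}

\begin{lemma}\label{lem:app}
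The following hold for every plateau-free likelihood.
\begin{enumerate}
\item[(a)] If two samplers satisfy Assumption~\ref{a:bv}, so does their
composition, with the product of their constants.
\item[(b)] Let a step propose from a fixed $\pi$-reversible kernel, and accept
exactly when the proposal lies in $A_t$. Then $M$ steps have $B_q\le4^M$.
\item[(c)] For the uniform prior on a cube, let a step draw a direction from a
fixed law, and move to a uniform point of $A_t$ on the line in that direction.
Then $M$ steps have $B_q\le(2q^2/(q-1))^M$.
\item[(d)] Let $P_t$ be reversible. Suppose that $|P_t-P_s|(x,\cdot)$ has total
mass at most $\Lambda(t-s)$ for all $s<t$ and $x\in A_t$. Then $M$ steps have
$B_q\le2+M\Lambda$. Exact sampling satisfies this with $\Lambda=2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Along a partition, write $Q_{s_i}=\sum_{j\le i}\Delta_j$ and
$Q'_{s_i}=\sum_{l\le i}\Delta'_l$, where the terms of index zero are the initial
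values. The $i$th increment of the product is
$\sum_{\max(j,l)=i}\Delta_j\Delta'_l$. So $\bar Q_k\bar Q_k'$ is a dominating
kernel.

(b) Let $G$ be the proposal. The accepted part
$G(x,dy)\one\{t<\min(u(x),u(y))\}$ decreases in $t$. The holding probability
increases until $t=u(x)$, and then drops to zero. So $2(G+I)$ is a dominating
kernel for one step, and its norm is at most four. Now use (a).

(c) Fix a line, and let $m(x)$ be the length of its part where $u\ge u(x)$. On
this line, the transition density from $x$ to $y$ increases in $t$ until it
drops to zero. It never exceeds $1/\max(m(x),m(y))$. So its initial value plus
its variation is at most twice that number.

Order the line by decreasing $u$, breaking ties by position. This gives a
measure-preserving map $\tilde m\le m$ onto an interval starting at zero. By
Hardy's inequality and its dual, the kernel $1/\max(s,s')$ has norm at most
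$p/(p-1)+p=p^2/(p-1)$ on $L^p(0,\infty)$. This bound decreases on $(1,2]$.
Integrate over parallel lines, average over directions, and use (a).

(d) Telescoping $P_t^M-P_s^M=\sum_iP_t^i(P_t-P_s)P_s^{M-1-i}$ shows that
$t\mapsto Q_t(x,\cdot)$ is $M\Lambda$-Lipschitz in the total variation norm for
$t<u(x)$. It is zero afterwards, so it is right-continuous. Let $\bar Q_k$ be
the increasing limit of the sums in Assumption~\ref{a:bv} along dyadic
partitions. By right-continuity it dominates the sum for every partition. Its
rows have mass at most $2+M\Lambda$, and it is symmetric with respect to $\pi$.
So its norm is at most $2+M\Lambda$ on $L^\infty$ and on $L^1$, and hence on
every $L^p$. For exact sampling, $|\pi_t-\pi_s|$ has mass
$2(1-e^{s-t})\le2(t-s)$.
\end{proof}

\end{document}
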